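\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Piecewise multi-convexity of neural networks by comparison of signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The loss of a network with piecewise affine layers is rarely convex, but it has a convex substructure. Rister and Rubin described this in three theorems: the loss is piecewise convex in the input, piecewise convex in the parameters of any one layer, and piecewise multi-convex in all parameters together. We derive all three from one short argument on a line segment. List the finitely many formulas that the network can evaluate, and label each point by the signs of their differences from the true output. The points with a given label form a piece. This needs no max-min representation, and no regions are followed through the layers or intersected over the data. Finally, we show that the layer hypothesis of the third theorem needs a correction, since the statement is false when read literally, and we determine the weakest condition on the layers that can replace it.
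\end{abstract}

\maketitle

\section{Introduction}

Networks built from rectified linear units (ReLU), convolutions and pooling have non-convex training objectives. Rister and Rubin \cite{RR} identified three forms of convexity that survive when the loss function is convex. First, the input space splits into finitely many convex pieces on which the network is convex. Second, so does the parameter space of a single layer. Third, the full parameter space splits into finitely many pieces on which both the piece and the objective are convex in each layer separately. The last is their main theorem \cite[Theorem 5.5]{RR}. It connects training with biconvex optimization \cite{GPK}, and underlies their results on partial minima of networks.

The difficulty in these statements lies in the shape of the pieces. In \cite{RR}, convex pieces for one layer come from the max-min representation of piecewise affine functions \cite{Ov02}. Pieces are then carried through compositions and sums, once for convexity and again for multi-convexity. Work on activation regions also follows the architecture. These regions are convex in the input space, by induction on depth \cite{Raghu,HR}, and in the parameter space a ReLU network has a multi-affine formula on each of them \cite{LvB,AM}. We know of no later proof of the multi-convexity theorem for general layers.

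This article defines the pieces in one step, from the output alone. We use only two facts about the network: its output is continuous, and it always equals one of finitely many multi-affine formulas. Theorem \ref{thm:sign} shows that these facts already force multi-convex pieces, and each of the three results follows in a few lines. The cost is that our pieces may be far more numerous than activation regions. The theorems ask only that their number be finite.

The argument adapts a known one for continuous selections of affine functions \cite{BKS,Scholtes}. Where the candidate functions keep a fixed order, connectedness prevents the selection from switching between them \cite[Section 4]{Ov08}. Comparing the candidates only with the active one is also known in the affine case \cite{Xu,Zanotti}. Our contribution is the observation that, with the right labels, this argument needs only one segment at a time. It therefore applies to multi-affine maps, whose regions may be curved and disconnected.

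The first two results are proved under the hypotheses of \cite{RR}. For the third, that paper asks each layer to be piecewise \emph{biconvex} in its input and parameters, and we read this as piecewise \emph{biaffine}, which holds for every layer type it names. Some change is unavoidable, because the literal statement is false. Section \ref{sec:layers} gives a counterexample and then treats the largest class of layers for which the theorem can hold. The earlier sections do not depend on it.

\section{Preliminary material}

Fix a collection of subsets covering $\{1,\dots,n\}$, called \textbf{blocks}. The first two definitions are those of \cite{RR}, phrased with segments in place of cross-sections.

\begin{definition}
A \textbf{block segment} is a closed line segment in $\R^n$ whose endpoints agree outside some one block. A set $S$ is \textbf{multi-convex} if it contains every block segment with endpoints in $S$. A function on such a set is \textbf{multi-convex}, or \textbf{multi-affine}, if it is convex, or affine, on every block segment in $S$. With two blocks we say \textbf{biconvex} and \textbf{biaffine}.
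\end{definition}

\begin{definition}\label{def:piecewise}
A continuous $f:\R^n\to\R$ is \textbf{continuous piecewise multi-convex} if finitely many multi-convex sets, the \textbf{pieces}, cover $\R^n$, and on each piece $f$ agrees with a multi-convex function on $\R^n$, the \textbf{active function}. If there is one block and the pieces are closed, $f$ is \textbf{continuous piecewise convex}. If the active functions are $C^1$, then $f$ is \textbf{piecewise $C^1$}.
\end{definition}

\begin{definition}
A continuous map $G:\R^n\to\R^d$ is a \textbf{continuous selection} of a finite set $P$ of maps, its \textbf{candidates}, if for each $w$ there is some $p\in P$ with $G(w)=p(w)$.
\end{definition}

The last definition says nothing about regions. Evaluating at a point shows that a composition or tuple of continuous selections is a continuous selection of the compositions or tuples of their candidates. The next theorem supplies the regions.

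\begin{theorem}\label{thm:sign}
Let $G:\R^n\to\R^d$ be a continuous selection of a finite set $P$ of multi-affine maps. Then $\R^n$ is a finite union of multi-convex sets, on each of which $G$ agrees with one member of $P$.

Consequently, if $H:\R^d\to\R$ is convex and $C^1$, then $H\circ G$ is continuous piecewise multi-convex and piecewise $C^1$. With one block, it is continuous piecewise convex.
\end{theorem}

\begin{proof}
Taking signs componentwise in $\{-1,0,1\}$, give each $w\in\R^n$ the label
\[
s(w)=\Big(\sign\big(p(w)-G(w)\big)\Big)_{p\in P}.
\]
There are finitely many labels. Let $S$ be a nonempty level set of $s$, and choose $q\in P$ equal to $G$ at one point of $S$. The label records this equality, so $G=q$ on all of $S$.

Let $L$ be a block segment with endpoints in $S$. For each $p\in P$, the map $p-q$ is affine on $L$ and has the same signs at both endpoints. Hence
\begin{equation}\label{eq:constant}
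\sign(p-q)\text{ is constant on }L.
\end{equation}
In particular, each $p$ equals $q$ either everywhere on $L$ or nowhere on $L$. So $\{w\in L:G(w)\ne q(w)\}$ is the finite union of the closed sets $\{w\in L:G(w)=p(w)\}$, over the $p$ of the second kind. It is also open in $L$ and misses the endpoints. Since $L$ is connected, it is empty. Thus $G=q$ on $L$, and \eqref{eq:constant} now says that $s$ is constant on $L$. Therefore $L\subseteq S$, and $S$ is multi-convex.

For the second claim, take $H\circ q$ as the active function on $S$. It is convex on every block segment because $q$ is affine there. It is $C^1$ because $q$, being affine in each coordinate, is a polynomial. With one block, replace $S$ by its closure, which is convex and on which $G=q$ by continuity.
\end{proof}

\section{Neural networks}

A network consists of layers $g_m(z,\theta_m)$ for $1\le m\le N$. Each has an input vector $z$ and its own parameter vector $\theta_m$, which may be empty. With $\theta=(\theta_1,\dots,\theta_N)$, the output on the input $x$ is
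\begin{equation}\label{eq:network}
g(x,\theta)=g_N(\cdots g_2(g_1(x,\theta_1),\theta_2)\cdots,\theta_N).
\end{equation}
A \textbf{loss} is a convex $C^1$ function of the output. The first condition on the layers concerns their inputs.
\begin{itemize}
\item[(A)] For each fixed $\theta_m$, the map $z\mapsto g_m(z,\theta_m)$ is a continuous selection of affine maps.
\end{itemize}
Any continuous piecewise affine map in the sense of \cite{RR} is such a selection. Its candidates are formed by choosing one active function for each component.

\begin{theorem}
Assume (A), fix $\theta$, and let $h$ be a loss. Then $x\mapsto h(g(x,\theta))$ is continuous piecewise convex and piecewise $C^1$.
\end{theorem}

\begin{proof}
Compositions of affine maps are affine, so $g(\cdot,\theta)$ is a continuous selection of affine maps. Apply theorem \ref{thm:sign} with one block.
\end{proof}

\section{Parameters of one layer}

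For training, fix data $x_1,\dots,x_M$ and losses $h_1,\dots,h_M$, where $h_i$ incorporates the target value for $x_i$. We handle the whole dataset at once by setting
\[
G(\theta)=\big(g(x_1,\theta),\dots,g(x_M,\theta)\big),\qquad
H(y_1,\dots,y_M)=\frac1M\sum_{i=1}^M h_i(y_i).
\]
Then $H$ is convex and $C^1$, and the \textbf{training objective} is $F=H\circ G$. The second condition of \cite{RR} concerns the parameters, and implies the following.
\begin{itemize}
\item[(B)] For each fixed $z$, the map $\theta_m\mapsto g_m(z,\theta_m)$ is a continuous selection of affine maps.
\end{itemize}

\begin{theorem}
Assume (A) and (B), and fix all parameters except $\theta_m$. Then $F$ is continuous piecewise convex and piecewise $C^1$ as a function of $\theta_m$.
\end{theorem}

\begin{proof}
For each $x_i$, the input to layer $m$ is constant. By (B) for this layer and (A) for the later ones, $G$ is a continuous selection of affine maps of $\theta_m$. Apply theorem \ref{thm:sign} with one block.
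\end{proof}

\section{Parameters of all layers}

When all parameters vary, so do both arguments of a layer. We take these arguments as its two blocks.
\begin{itemize}
\item[(C)] Each layer $g_m(z,\theta_m)$ is a continuous selection of biaffine maps.
\end{itemize}
This is the third condition of \cite{RR}, with biaffine active functions in place of biconvex ones and with no assumption on the shape of the pieces.

For the ReLU layer $[Az+b]_+$, the candidates are $D(Az+b)$, where $D$ ranges over the diagonal matrices of zeros and ones. The same candidates serve for a convolution, where $A$ depends linearly on the parameters. Max pooling selects among coordinate projections, while mean pooling and affine layers have a single candidate. We now come to the main theorem.

\begin{theorem}\label{thm:main}
Assume (C). Then $F$ is continuous piecewise multi-convex with respect to the blocks $\theta_1,\dots,\theta_N$, and piecewise $C^1$.
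\end{theorem}

\begin{proof}
In \eqref{eq:network}, put $x=x_i$ and replace each layer by one of its candidates. The resulting map of $\theta$ is multi-affine. Indeed, when only $\theta_m$ varies, the $m$th candidate has constant input and so is affine in $\theta_m$, and the later candidates are fixed affine maps. There are finitely many replacements, so $G$ is a continuous selection of multi-affine maps. Apply theorem \ref{thm:sign}.
\end{proof}

For example, two ReLU neurons in series, with input $1$ and no biases, compute $G(a,b)=[b[a]_+]_+=[a]_+[b]_+$. The candidates are $0$ and $ab$. Their order does not determine which is active, since $ab>0$ on both the positive and the negative quadrant. Comparison with $G$ separates these cases. It yields four biconvex pieces: the open positive quadrant, the open negative quadrant, $\{ab<0\}$, and $\{ab=0\}$.

\section{Conditions on the layers}\label{sec:layers}

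Read literally, \cite[Theorem 5.5]{RR} assumes that each layer is continuous piecewise affine in each argument, and continuous piecewise biconvex in the pair. Its proof asserts that piecewise multi-convexity is preserved by composition \cite[Lemma 5.6]{RR}, which fails for $x\mapsto x^2$ followed by $z\mapsto-z$. The literal theorem fails as well. Let
\[
\varphi(t)=\sum_{k=1}^\infty[t-k]_+,\qquad g_1(x,a)=ax,\qquad g_2(z,b)=\varphi(\min(z,b)).
\]
With either argument fixed, $g_2$ has finitely many affine pieces. It equals the convex function $\varphi(z)$ on the half-plane $z\le b$, and $\varphi(b)$ on $z\ge b$. So the literal hypotheses hold. The input $x=1$ and the loss $h(y)=-y$ give
\[
F(a,b)=-\varphi(\min(a,b)).
\]
Suppose that $F$ were piecewise biconvex with $K$ pieces. Two of the $K+1$ points $(j+\frac12,K+1)$, for $0\le j\le K$, would share a piece, so $F$ would be convex on the segment joining them. But the slope of $F$ drops at each integer value of $a$ on that segment, a contradiction.

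It remains to ask whether the correction has excluded any layers for which the theorem is true. Say that $F$ is continuous piecewise multi-convex \textbf{in the weak sense} if definition \ref{def:piecewise} holds with each active function defined only on its own piece. This is the property that the proof in \cite{RR} sets out to check. The same relaxation of (C) is as follows.
\begin{itemize}
\item[(D)] Each layer is continuous, and its domain is covered by finitely many biconvex sets, on each of which it is biaffine.
\end{itemize}
By theorem \ref{thm:sign}, (C) implies (D). The next theorem shows that no further relaxation is possible. For sufficiency we use the pieces proposed in \cite{RR}, with the usual induction for activation regions \cite{HR} carried out on a segment.

\begin{theorem}
Let $\mathcal C$ be a class of layers containing the linear layers $(x,\theta)\mapsto x\theta$, for $x\in\R$ and $\theta$ of any dimension. The training objectives of all networks built from $\mathcal C$ are continuous piecewise multi-convex in the weak sense if and only if the layers in $\mathcal C$ satisfy (D).
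\end{theorem}

\begin{proof}
For necessity, let $\gamma\in\mathcal C$ have components $\gamma_1,\dots,\gamma_d$. Precede it by a linear layer with input $1$, and take the losses $y\mapsto\pm y_j$. The resulting objectives are the $2d$ functions $\pm\gamma_j(\theta_1,\theta_2)$, so $\gamma$ is continuous. Intersecting one piece of each, in all possible ways, gives a finite cover by biconvex sets. On these sets both $\gamma_j$ and $-\gamma_j$ are biconvex for every $j$, so $\gamma$ is biaffine.

For sufficiency, let $z_{i,m}(\theta)$ be the output of layer $m$ on the data point $x_i$, with $z_{i,0}=x_i$. For each pair $(i,m)$, choose a set $T_{i,m}$ from the cover for layer $m$, and put
\[
S=\{\theta:(z_{i,m-1}(\theta),\theta_m)\in T_{i,m}\text{ for all }i,m\}.
\]
These finitely many sets cover the parameter space. Let $L$ be a segment with endpoints in $S$ on which only $\theta_k$ varies. Suppose that $z_{i,m-1}$ is affine on $L$, as it is for $m=1$. In the pair $(z_{i,m-1},\theta_m)$, the first entry is constant if $m\le k$, and the second if $m>k$. So the pair moves affinely along a block segment with endpoints in $T_{i,m}$. It therefore stays in $T_{i,m}$, and $z_{i,m}$ is affine on $L$. By induction, $L\subseteq S$ and $G$ is affine on $L$. Thus $S$ is multi-convex, and the continuous function $F=H\circ G$ is multi-convex on $S$.
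\end{proof}

\section{Conclusion}

We obtained the three convexity theorems of Rister and Rubin from one fact: a continuous selection of multi-affine maps has multi-convex sign classes. The architecture served only to produce a finite list of candidates. Theorem \ref{thm:main} gives globally defined $C^1$ active functions, as their analysis of gradient descent requires, and covers all the layer types they name. We also found that piecewise biconvex layers do not suffice, and that any valid hypothesis admitting linear layers must force the layers to be biaffine on finitely many biconvex sets.

\end{document}
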